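# Repairing Disjunctive Systems by Adding Behavior: Safety and Local Liveness under Global Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a complete repair algorithm for parameterized disjunctive systems, where a repair may add any finite number of states, silent transitions and guards. For every number of processes from a given $n_0$ on, the repaired system must avoid an upward-closed set of errors. Its globally fair runs must also satisfy a Boolean combination of linear-time properties of individual processes. We prove that the existence of such a repair is decidable and ACKERMANN-complete, and that the lower bound already holds for starvation freedom. The result extends to adversarial inputs if the scheduler is random and liveness is a Büchi condition on each process. The problem becomes undecidable if $n_0$ is not given, if errors need only be avoided from some point on, or if processes communicate by pairwise rendezvous or broadcast.

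## I. Introduction

Many concurrent protocols are meant to work for any number of participants. Parameterized model checking can show that such a protocol is faulty, and parameterized repair aims to correct it for all system sizes at once. Jacobs, Sakr and Völp [1] gave a repair algorithm for disjunctive systems, pairwise rendezvous systems and broadcast protocols. It deletes transitions so as to exclude errors without creating deadlocks.

Deletion succeeds only if a correct protocol is already contained in the faulty one. Often the required fix is a new flag, handshake or election, and its size is not known in advance. The conclusion of [1] therefore leaves two problems open: adding states, transitions and synchronization automatically, and guaranteeing liveness. Bounded synthesis [4], [5] can search through implementations of growing size, but it does not terminate when there is none.

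We solve both problems together for disjunctive systems. Liveness is understood under global fairness, the usual assumption for population protocols, which a random scheduler satisfies with probability one. The liveness specifications are *local*: they are Boolean combinations of temporal properties of single processes.

**High-Level Repair Algorithm.** Our algorithm does not enumerate protocols. It plays a game on the original system. The algorithm proposes a correct execution for the processes it knows about. An opponent interrupts this execution and reveals one more process, in any local state that has been visited so far. The algorithm must then propose a new execution, and so on. We show that a repair exists exactly if the algorithm can answer forever.

**Research Challenges.**

- **C1** We need a condition on the original system that every repair must respect, however elaborate its communication is.
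- **C2** We need to implement this condition with anonymous finite-state processes that do not know the system size and cannot detect that a state is empty.
- **C3** We need to decide the condition, although the number of processes in the game grows without bound.

**Adding Behavior: an Example.** Consider a single-state coordinator and $n\ge3$ workers. A worker can move from its initial state to one of $w_1,w_2,w_3$, where it stays. All three states should eventually be occupied. Deleting transitions or strengthening guards does not achieve this. For $n=3$, whichever transition the first worker takes is still enabled for the second.

With new states there is a repair. Workers tentatively pick one of three tags, and a worker may give up its tag when it sees another worker with the same tag. Once the coordinator has seen all three tags, it lets the workers with tag $j$ enter $w_j$.

**Contributions.** For disjunctive systems, upward-closed errors and local specifications under global fairness, we prove the following.

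1. Repairs for all $n\ge n_0$ are characterized by upward-closed *certificates* (Theorem 1). If there is a repair, then there is a most permissive one.
2. Existence of a repair is ACKERMANN-complete, and a repair can be constructed (Theorems 2–5). For comparison, deadlock detection for these systems is in EXPTIME [1].
3. It is undecidable whether a repair exists for *some* $n_0$ (Theorem 6).

We extend the algorithm to adversarial inputs, for Büchi conditions and a random scheduler (Theorem 7). We also show that it cannot be extended to eventual avoidance of errors (Theorem 8), or to the other two system classes of [1] (Theorem 9).

## II. System Model

**Processes.** A *template* $U=(Q_U,\mathit{init}_U,\delta_U)$ has finitely many states and transitions. We fix templates $A$ and $B$ with disjoint state sets, and let $Q=Q_A\cup Q_B$. A transition $(p,g,q)$ leads from $p$ to $q$ and has a *guard* $g\subseteq Q$. It is *unguarded* if $g=Q$.

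**Disjunctive Systems.** The system $A\|B^n$, for $n\ge1$, has one $A$-process and $n$ $B$-processes, which start in their initial states. A *global state* gives the state of each process. In a *move*, a process in $p$ takes a transition $(p,g,q)$, provided that another process, the *witness*, is in a state of $g$. We say that the moving process *sees* that state.

**Runs.** An *execution* is a finite or infinite sequence of consecutive moves. Unless stated otherwise, it starts in the initial global state. A *run* is a maximal execution.

A run is *(globally) fair* if every move that is possible in a global state occurring infinitely often is taken from that state infinitely often. In particular, finite runs are fair. Every finite execution extends to a fair run. A scheduler that chooses uniformly among the possible moves produces a fair run with probability one.

**Specifications.** Errors are given by a finite set $\mathit{ERR}\subseteq Q_A\times\mathbb N^{Q_B}$. A global state is an *error* if, for some $(a,\mathbf d)\in \mathit{ERR}$, process $A$ is in $a$ and each $q\in Q_B$ holds at least $\mathbf d(q)$ processes.

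The *trace* of a process is the finite or infinite sequence of its transitions. A *local specification* $\Phi$ is a Boolean combination of statements "the trace of $A$ is in $L$" and "the trace of some $B$-process is in $L$". Here $L$ is a regular set of finite and infinite words, given by automata or in LTL. Examples are:

- deadlock freedom: some trace is infinite;
- starvation freedom: all traces are infinite;
- termination: all traces are finite;
- every process satisfies $\mathsf G(\mathit{request}\to\mathsf F\,\mathit{grant})$;
- all processes eventually settle on the same one of finitely many values.

**Augmentations.** An *augmentation* of $A,B$ is a pair of templates $A',B'$ with maps $\pi:Q_{U'}\to Q_U$, for $U\in\{A,B\}$, that preserve the initial states. We say that $q'$ lies *over* $\pi(q')$. Every transition $(p',g',q')$ is of one of two kinds:

- *silent*, with $\pi(p')=\pi(q')$ and an arbitrary guard;
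- *visible*, and labeled by a transition $(\pi(p'),g,\pi(q'))\in\delta_U$ with $\pi(g')\subseteq g$.

Thus processes may store and exchange any finite information, but their visible moves obey the original protocol. Erasing the silent moves of an execution of $A'\|B'^n$ and applying $\pi$ gives an execution of $A\|B^n$, its *visible part*. Deleting transitions, as in [1], is a special case.

**The Parameterized Repair Problem.** Given $A$, $B$, $\mathit{ERR}$, $\Phi$ and $n_0\ge1$, a *repair* is an augmentation such that for all $n\ge n_0$:

- **R1** no reachable state of $A'\|B'^n$ lies over an error;
- **R2** the visible part of every fair run satisfies $\Phi$.

The problem is to decide whether a repair exists. Since $\Phi$ refers to visible moves, a repair cannot avoid deadlock by looping silently.

A *weak repair* may have infinitely many states and transitions. It must satisfy R1, but in place of R2 we only ask that every finite execution *can be extended* to one whose visible part satisfies $\Phi$. Every repair is a weak repair.

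**Normal Form.** The *limit* of a process is its last state if its trace is finite, and otherwise the set of transitions it takes infinitely often. We assume that the truth of $\Phi$ depends only on the limit of $A$ and on the set of limits of the $B$-processes.

To achieve this, represent each language in $\Phi$ by a deterministic automaton with final states and a Muller condition. Multiply these automata into the templates, and lift the guards and $\mathit{ERR}$. A repair of the product is a repair of the original instance. A weak repair of the original instance, multiplied by the automata, is a weak repair of the product. By Theorem 1 below, the two instances therefore have the same answer.

## III. Certificates for Disjunctive Systems

This section addresses **C1** and **C2**. The proof of Lemma 3 is in the appendix.

### A. Positions and Certificates

**Positions.** A *position* is a triple $x=(a,V,\mathbf c)$, where $a\in Q_A$, $\mathit{init}_B\in V\subseteq Q_B$, and $\mathbf c$ is a nonempty multiset over $V$. The multiset describes the $B$-processes, and $V=V(x)$ records the states they have visited.

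Moves of the original system act on positions, and a move of a $B$-process adds its target to $V$. For $q\in V$, we write $x+q$ for the position with one more process in $q$. The initial position is
$$x_0=(\mathit{init}_A,\{\mathit{init}_B\},n_0\cdot \mathit{init}_B).$$
A position $(a,V,\mathbf c)$ is *safe* if there is no $(a,\mathbf d)\in \mathit{ERR}$ such that the support of $\mathbf d$ is contained in $V$.

**Orders.** We write $x\le y$ if $x$ and $y$ agree on $a$ and $V$, and the multiset of $x$ is contained in that of $y$. We write $x\le_0 y$ if the multisets also have the same support, as in [1], [7]. By Dickson's lemma, both relations are well-quasi-orders. "Upward-closed" always refers to $\le$.

**Certificates.** An execution from a position is *good* if its limits satisfy $\Phi$. A *certificate* is an upward-closed set $X$ of safe positions such that $x_0\in X$ and every $x\in X$ has a good execution that stays in $X$.

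A good execution can always be chosen as a *lasso*. This is a finite execution followed by the repetition of a *cycle*, which returns to its starting position with every process in its starting state. For a finite execution the cycle is empty. For an infinite one, take a cycle in its tail that contains exactly the moves that recur.

**Lemma 1.** *Let $y\le_0x$, and let $u$ be a finite execution from $y$ to $y'$. Then there is an execution from $x$ to some $x'\ge_0y'$ in which every position is above a position of $u$.*

*Proof.* Assign each additional process of $x$ to a process of $y$ in the same state. After each move of $u$, the processes assigned to the mover repeat that move with the same witness. ∎

### B. From Repairs to Certificates

**Lemma 2.** *Given a weak repair, let $X$ be the set of positions reached by the visible parts of its finite executions, over all $n\ge n_0$. Then $X$ is a certificate.*

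*Proof.* Clearly $x_0\in X$. Suppose an execution reaches $x$, and let $q\in V(x)$. Some process has visited a state over $q$. Add a process that immediately repeats each of its moves, including the silent ones, up to this visit, and then does nothing. Each repeated move can use the witness of the original move. No move of the old execution becomes disabled. The new execution reaches $x+q$, so $X$ is upward-closed.

If $(a,V,\mathbf c)\in X$ were unsafe because of $(a,\mathbf d)$, then $(a,V,\mathbf c+\mathbf d)$ would be in $X$, contradicting R1.

Finally, an execution that reaches $x$ has an extension whose visible part satisfies $\Phi$. From $x$ on, this visible part is good and stays in $X$. ∎

### C. From Certificates to Repairs

A *goal* consists of a position $y$, a cycle at $y$, and a possibly empty set of *designated* $B$-processes of $y$. A position *matches* the goal if it is obtained from $y$ by adding any number of processes in the states of designated processes.

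**Lemma 3.** *Let $X$ be an upward-closed set of positions with $x_0\in X$. Let $G$ be a finite set of goals whose cycles stay in $X$. Suppose that from every position of $X$, a position matching some goal is reachable within $X$. From $G$ and the minimal elements of $X$ one can construct an augmentation such that, for all $n\ge n_0$:*

- *(a) for every reachable state there is $(a,V,\mathbf c)\in X$ such that $A'$ is over $a$ and all $B'$-processes are over $V$;*
- *(b) every finite execution of $A\|B^n$ that stays in $X$ is the visible part of an execution;*
- *(c) every fair run eventually follows some goal: in its visible part, $A$ and a fixed set of $B$-processes repeat the cycle forever, and every other process forever repeats the moves of one designated process, or rests in its state if there are no such moves.*

**The Protocol.** Process $A'$ keeps a bounded table of processes whose existence it has verified. It only makes changes that keep the table in $X$. Since $X$ is upward-closed, processes outside the table cannot lead the system out of $X$ as long as they stay within $V$.

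Let $\beta$ be the largest number of $B$-processes in a minimal element of $X$. Choose $k\ge\max(2\beta+2,n_0)$ such that no goal has more than $k$ $B$-processes. The numbers $1,\dots,2k$ are called *tags*.

For every tag $i$, state $q\in Q_B$ and transition $t\in\delta_B$, template $B'$ has the states $\mathit{free}(q)$, $\mathit{idle}(i,q)$ and $\mathit{done}(i,q)$ over $q$, and $\mathit{armed}(i,t)$ over the source of $t$. For each designated process of each goal, it also has a *follower program*. This program cyclically takes the transitions that the designated process takes in the cycle. If there are none, it consists of a single state.

A state of $A'$ stores the state $a$ of $A$, a set $V\subseteq Q_B$, a *mode*, and a table $T$ indexed by tags. The mode is *start*, *search*, or a goal. In the last case it includes an assignment of the goal's processes to tags and a pointer into its cycle. Initially $V=\{\mathit{init}_B\}$, the mode is start, and all entries are $\bot$. The table determines which states of $B'$ are *expected*:

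| $T(i)$ | expected states with tag $i$ |
|---|---|
| $\bot$ | none |
| $q$ | $\mathit{idle}(i,q)$ |
| $\mathit{go}(t)$, where $t=(p,g,q)$ | $\mathit{idle}(i,p)$, $\mathit{armed}(i,t)$, $\mathit{done}(i,q)$ |
| $\mathit{ack}(q)$ | $\mathit{done}(i,q)$, $\mathit{idle}(i,q)$ |

If the mode is a goal, the states of its follower programs are expected too. No other state is expected.

Process $A'$ is *busy* if some entry is of the form $\mathit{go}(t)$ or $\mathit{ack}(q)$. Otherwise $a$, $V$ and the entries other than $\bot$ form its *table position*.

The rules below are silent unless they are called visible. A visible transition with label $(p,g,q)$ has the guard $\pi^{-1}(g)$.

- **B1** A process may move from $\mathit{free}(q)$ to any $\mathit{idle}(i,q)$.
- **B2** A process over $q$ that is not free may *resign*, that is, move to $\mathit{free}(q)$, when it sees that $A'$ does not expect its state. A process in $\mathit{idle}(i,q)$ may also resign when it sees another process in $\mathit{idle}(i,q)$.
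- **B3** Let $t=(p,g,q)$. A process may move from $\mathit{idle}(i,p)$ to $\mathit{armed}(i,t)$ on seeing $T(i)=\mathit{go}(t)$. From there, a visible transition labeled $t$ leads to $\mathit{done}(i,q)$. From there it may move to $\mathit{idle}(i,q)$ on seeing $T(i)=\mathit{ack}(q)$.
- **B4** On seeing that the mode is a goal, a process in $\mathit{free}(q)$ may enter one of that goal's follower programs that start in $q$.

While $A'$ is busy, it can only complete rule A3. Otherwise it has the following options.

- **A1** In start or search mode, change $T(i)$ from $\bot$ to $q$ on seeing $\mathit{idle}(i,q)$. Start mode turns into search mode when $n_0$ entries are filled.
- **A2** In search mode, set an entry to $\bot$, if the resulting table position is in $X$.
- **A3** Choose a move of the table position that leads into $X$. In search mode this is any such move, and in a goal mode it is the next move of the cycle. A move of $A$ is executed by a visible transition. For a move $t=(p,g,q)$ of entry $i$, add $q$ to $V$ and set $T(i):=\mathit{go}(t)$. Then set $T(i):=\mathit{ack}(q)$ on seeing $\mathit{done}(i,q)$, and finally $T(i):=q$ on seeing $\mathit{idle}(i,q)$.
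- **A4** In search mode, if the table position is the position of a goal, switch to that goal.
- **A5** In a goal mode, return to search mode on seeing a state of $B'$ that is not expected.

Several processes may carry the same tag, and an armed process may execute its command long after $A'$ has moved on. The proof allows for both.

**Theorem 1.** *For disjunctive templates, a set $\mathit{ERR}$, a local specification and a given $n_0$, the following are equivalent:*

1. *There is a repair.*
2. *There is a weak repair.*
3. *The instance, in normal form, has a certificate.*

*Proof.* Every repair is a weak repair, and Lemma 2 turns a weak repair into a certificate. Now let $X$ be a certificate. It has finitely many $\le_0$-minimal elements. For each of them, choose a good lasso in $X$ and make its cycle a goal, with all $B$-processes designated.

By Lemma 1, every position of $X$ can reach a matching position within $X$. Apply Lemma 3. Since $X$ is safe, (a) gives R1. By (c), every fair run has the same limit for $A$, and the same set of limits for $B$, as one of the chosen lassos. This gives R2. ∎

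It follows that the answer is the same if R2 is replaced by almost-sure satisfaction under a random scheduler. A negative answer also excludes repairs under every other fairness notion for which finite executions extend to fair runs.

**Corollary 1.** *If there is a repair, then there is one whose finite visible executions, for $n\ge n_0$, include those of every other repair.*

*Proof.* The union of all certificates is a certificate. Apply the preceding construction to it, and use Lemmas 2 and 3(b). ∎

The corollary asserts existence only. The repair computed below need not be the most permissive one.

## IV. Parameterized Repair Algorithm

We now address **C3**. For a fixed number of processes there are finitely many positions. For each set $Y$ of these, we can decide whether some good lasso from $x$ visits exactly $Y$, and find one if so. This is an emptiness test for a finite Muller automaton. Let $\mathit{Lassos}(x)$ contain one such lasso for each set $Y$ of safe positions that has one.

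**Algorithm 1: Parameterized repair by adding behavior**

```
procedure Search(x, Ancestors)
    if z ≤₀ x for some z in Ancestors then return a leaf labeled x
    for each ρ in Lassos(x) do
        call Search(y+q, Ancestors ∪ {x}) for all y on ρ and q in V(y)
        if none of these calls fails then
            return a node labeled (x, ρ), with the results as subtrees
    fail

procedure Repair(A, B, ERR, Φ, n₀)
    if Search(x₀, ∅) fails then return Unrealizable
    X ← upward closure of the positions on the lassos in the returned tree
    G ← the cycles of these lassos, with all B-processes designated
    return the augmentation of Lemma 3 for X and G
```

**Properties of Algorithm 1.**

**Theorem 2 (Soundness).** *If the search succeeds, then $X$ and $G$ satisfy the hypotheses of Lemma 3, and the returned augmentation is a repair.*

*Proof.* Let $Y$ be the set of positions on the lassos in the tree. It contains $x_0$, and its elements are safe. Hence the same holds for $X$.

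We claim that every $x\in X$ satisfies $y\le_0x$ for some $y\in Y$. This is true for $x\in Y$, so it suffices to show that adding a process preserves it. If $y\le_0x$, then $y+q\le_0x+q$. The position $y+q$ labels a node of the tree. If this is an inner node, then $y+q\in Y$. If it is a leaf, then $z\le_0y+q$ for an ancestor $z\in Y$. This proves the claim.

From every $y\in Y$, the position of a goal is reachable within $Y$. By the claim and Lemma 1, every $x\in X$ can reach a matching position within $X$. Now R1 and R2 follow as in Theorem 1. ∎

**Theorem 3 (Completeness).** *If Algorithm 1 returns Unrealizable, then not even a weak repair exists.*

*Proof.* Otherwise there is a certificate $Z$. The initial call fails, and its argument is in $Z$. Among the failing calls with an argument $x\in Z$, choose one of maximal depth. Some lasso in $\mathit{Lassos}(x)$ stays in $Z$. Since $Z$ is upward-closed, all calls made for this lasso have arguments in $Z$. By maximality they succeed, so the chosen call succeeds, a contradiction. ∎

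ACKERMANN is the class of problems that can be solved in time $\mathrm{Ack}(f(m))$ on inputs of size $m$, for some primitive recursive $f$ [8]. We call such a bound *Ackermannian*.

**Theorem 4 (Termination).** *Algorithm 1 terminates in Ackermannian time.*

*Proof.* Let $x_0,x_1,\dots$ be the arguments along a branch of the recursion, omitting a final leaf. There are no $i<j$ with $x_i\le_0x_j$, and $x_j$ has exactly $n_0+j$ $B$-processes.

Number the possible triples consisting of $a$, $V$ and the support of $\mathbf c$ by $0,\dots,h$. Encode a position whose triple has number $e$ by the vector $(\mathbf c,e,h-e)$. This turns $\le_0$ into the componentwise order.

By Figueira et al. [9], a sequence in $\mathbb N^d$ that has no increasing pair, and whose $j$-th element has entries at most $N+j$, has length at most Ackermannian in $d+N$. This bounds the depth of the recursion. The normal form, the branching, the computation of $\mathit{Lassos}$ and the final protocol are all elementary in the input size and this depth. ∎

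**Complexity of the Problem.** This cost cannot be avoided. A process that is noticed late can force the system to take one more step of a computation, and a repair must be ready for this at all times.

A *reset machine* has finitely many locations, counters $1,\dots,d$ over $\mathbb N$, and instructions $(\ell,\mathit{op},\ell')$. An operation increments a counter, decrements a positive counter, or resets a counter to zero. Such machines are monotone: a sequence of instructions that is executable from a configuration is also executable with larger counter values. By Schnoebelen [10], it is ACKERMANN-hard to decide whether a reset machine has an infinite run from $(\ell_0,\mathbf 0)$.

**Theorem 5.** *The parameterized repair problem of Section II is ACKERMANN-complete. Hardness holds for $n_0=1$, $\mathit{ERR}=\emptyset$, and the specification that every process makes infinitely many visible moves.*

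*Proof.* Membership follows from Theorems 2–4. For hardness, fix a reset machine.

Template $A$ has a state $\mathit{rest}(\ell,z)$ with an unguarded loop for every location $\ell$ and every $z\in\{0,\dots,d\}$. It starts in $\mathit{rest}(\ell_0,0)$. For every instruction $r=(\ell,\mathit{op},\ell')$ and every $z$, it has the path
$$\mathit{rest}(\ell,z)\to \mathit{open}_r\xrightarrow{\{s_1\}}\mathit{mid}_r\xrightarrow{\{s_2\}}\mathit{end}_r\to \mathit{rest}(\ell',z').$$
The first transition is unguarded. The last has guard $\{\mathit{exit}_i\}$ if $r$ decrements counter $i$, and is unguarded otherwise. We put $z'=i$ if $r$ resets counter $i$, and $z'=0$ otherwise.

Template $B$ has these transitions, for $1\le i\le d$:

| transition | guard |
|---|---|
| $\mathit{init}_B\to s_1$ | all states $\mathit{open}_r$ |
| $s_1\to s_2$, $\ s_2\to \mathit{out}$, $\ \mathit{out}\to \mathit{out}$ | unguarded |
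| $s_2\to \mathit{cnt}_i$ | all $\mathit{end}_r$ where $r$ increments counter $i$ |
| $\mathit{cnt}_i\to \mathit{cnt}_i$ | all $\mathit{rest}(\ell,z)$ with $z\ne i$ |
| $\mathit{cnt}_i\to \mathit{exit}_i$, $\ \mathit{exit}_i\to \mathit{out}$ | unguarded |

If $A$ is in $\mathit{rest}(\ell,z)$, the *value* of a position is the machine configuration with location $\ell$ in which counter $i$ is the number of processes in $\mathit{cnt}_i$, except that counter $z$ is zero if $z\neq0$.

The instance is already in normal form. By Theorem 1, it suffices to show that it has a certificate if and only if the machine has an infinite run from $(\ell_0,\mathbf 0)$.

*From a run to a certificate.* Let $R$ be the set of positions that have a value from which there is an infinite run. Let $X$ be the set of positions from which $R$ is reachable. Both sets are upward-closed, and $x_0\in R$. It suffices to find a good execution within $X$ from each $x\in R$.

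If some processes of $x$ are in $\mathit{init}_B$, let $r$ be the first instruction of an infinite run from the value of $x$. Let $A$ traverse the path for $r$, while all these processes move to $s_1$ and then to $s_2$. If $r$ increments counter $i$, one of them enters $\mathit{cnt}_i$. If $r$ decrements counter $i$, one process moves from $\mathit{cnt}_i$ to $\mathit{exit}_i$. The resulting position is in $R$.

We may thus assume that $\mathit{init}_B$ is empty and that $A$ is in $\mathit{rest}(\ell,z)$. Move all processes in $s_1$, $s_2$, the exit states and, if $z\neq0$, $\mathit{cnt}_z$ to $\mathit{out}$. This does not change the value. Then all processes can take their loops forever.

*From a certificate to a run.* Let $X$ be a certificate. Call a position *quiet* if $A$ is in some $\mathit{rest}(\ell,z)$ and every $B$-process is in $\mathit{out}$ or in some $\mathit{cnt}_i$ with $i\ne z$.

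Every good execution reaches a quiet position. Indeed, $B$ is acyclic apart from its loops, so every $B$-process eventually stays in $\mathit{out}$ or in some $\mathit{cnt}_i$. After that, $A$ cannot leave any $\mathit{open}_r$. Since it keeps moving, it eventually stays in some $\mathit{rest}(\ell,z)$. A process that stayed in $\mathit{cnt}_z$ would then starve.

Let $x\in X$ be quiet. Then $x+\mathit{init}_B\in X$, and a good execution leads from this position to a quiet $x'\in X$. The new process must leave $\mathit{init}_B$, so $A$ traverses the path of some instruction $r$. Each traversal requires $A$ to see $s_1$ and then $s_2$. Only the new process can be in these states, and it cannot return to $s_1$. Hence there is exactly one traversal.

Only the new process can enter $\mathit{cnt}_i$, and only if $r$ increments counter $i$. If $r$ decrements counter $i$, some process has left $\mathit{cnt}_i$, because $\mathit{exit}_i$ was empty in $x$. If $r$ resets counter $i$, then $\mathit{cnt}_i$ is empty in $x'$. Therefore $r$ is executable from the value of $x$, and its result is at least the value of $x'$.

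The same argument applies to $x_0$, which arises by adding one process to a system that has no $B$-processes and value $(\ell_0,\mathbf 0)$. By iterating, we obtain an infinite sequence of instructions. By monotonicity, it is a run from $(\ell_0,\mathbf 0)$. ∎

**What if the answer is Unrealizable?** The failure may be due to small systems only, as in the example of Section I with $n_0<3$. One can then increase $n_0$ and run the algorithm again. However, there is no computable point at which one may give up.

**Theorem 6.** *It is undecidable whether there is an $n_0$ for which given disjunctive templates have a repair, even for $\mathit{ERR}=\emptyset$ and starvation freedom.*

*Proof.* In the construction above, give $A$ a new initial state $\mathit{load}$, with unguarded transitions to all states $\mathit{rest}(\ell,0)$. Add transitions $\mathit{init}_B\to \mathit{cnt}_i$ with guard $\{\mathit{load}\}$.

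If some configuration of the machine has an infinite run, then $R$ is reachable from $x_0$ for large $n_0$, and we obtain a certificate as before. Conversely, every certificate contains a quiet position, and the argument above yields an infinite run from its value.

It is undecidable whether a reset machine has an infinite run from *some* configuration. We recall the argument, which is due to Mayr [11]. Take a deterministic two-counter machine $M$, started with zero counters, and add counters *time* and *budget*.

- Before each instruction, move one unit from budget to time.
- Increments take their unit from budget, and decrements return it there.
- A zero branch resets the tested counter.
- When $M$ halts, move any number of units back to budget, reset the other three counters, and restart $M$.

If $M$ halts, a large budget gives an infinite run. Conversely, the total number of units, including one in transit, never grows. In an infinite run it is therefore eventually constant, and from then on only empty counters are reset. The run restarts infinitely often, since time is bounded and only finitely many units can be moved back. A late restart is thus followed by a faithful halting computation of $M$. ∎

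## V. Extensions

### A. Beyond Closed Systems

In an *open* template, a transition $(p,g,Y)$ has a nonempty set $Y$ of targets. An adversary, who knows the execution so far, chooses the target whenever the transition is taken. This models inputs. In an augmentation, a transition labeled $(p,g,Y)$ has exactly one target over each state of $Y$, and a silent transition has a single target.

The scheduler chooses uniformly among the possible moves. Given a set $F$ of transitions, we replace R2 by the following requirement: against every adversary, with probability one, every process makes infinitely many visible moves with labels in $F$. Deterministic Büchi properties of the traces reduce to this form by a product.

**Theorem 7.** *For open disjunctive templates, a random scheduler, this Büchi requirement and a given $n_0$, the repair problem is ACKERMANN-complete, and a repair can be constructed if one exists.*

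*Proof.* Hardness follows from Theorems 1 and 5. For the upper bound, let a move of a $B$-process add its whole set $Y$ to $V$. A *service strategy* for a process chooses moves so that, whatever the adversary does, this process takes a transition in $F$ after finitely many moves. A certificate is now an upward-closed set $X\ni x_0$ of safe positions in which every process of every position has a service strategy that stays in $X$.

*A repair gives a certificate.* Define $X$ as in Lemma 2. It is upward-closed, since the copying process may receive a different target in its last move. Safety follows as before.

Fix a reachable state of the repaired system and a process. Suppose that no choice of moves forces this process to take a transition labeled in $F$. Finite reachability games are determined, so the adversary can then prevent this forever. It can also steer the system to this state with positive probability, a contradiction. Hence a forcing strategy exists, and erasing its silent moves gives a service strategy within $X$.

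*Certificates can be found.* In Algorithm 1, replace the lasso by one service strategy for each process of $x$, each visiting only safe positions. Memoryless strategies suffice, so there are finitely many choices. Recurse on every position $y$ that these strategies can visit, and on every $y+q$. The number of processes grows by at most one per level, so the proofs of Theorems 3 and 4 apply.

If the search succeeds, let $X$ be the upward closure of the positions in the tree. As in Theorem 2, every $x\in X$ satisfies $z\le_0x$ for some inner node $z$. To serve a process of $x$, select a copy of $z$ inside $x$ that contains it. Use the strategy for $z$ and leave the other processes where they are. Thus $X$ is a certificate.

*A certificate gives a repair.* Use the protocol of Lemma 3 without goals. In A3, require that all targets lead into $X$, and for a move of a $B$-process add all its targets to $V$. Under $\mathit{go}(t)$, the state $\mathit{done}(i,q)$ is expected and can be acknowledged for every target $q$ of $t$.

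Steps 1–3 in the appendix then hold for every choice of targets. They give R1, and they show that from every reachable state the scheduler can force a normal state and then follow any service strategy. For fixed $n$ the system is finite, so this takes a bounded number of moves. The random scheduler makes these moves with a probability bounded away from zero, whatever the history. Hence every process is almost surely served infinitely often. ∎

### B. Beyond Local Specifications

The next two proofs use deterministic two-counter machines that start with zero counters and have final locations *accept* and *reject*. We use the classical fact that no decidable set contains all accepting machines and no rejecting machine.

We first replace "errors never occur" by "errors eventually stop occurring". This is a liveness property that relates the simultaneous states of several processes.

**Theorem 8.** *Given disjunctive templates and $\mathit{ERR}$, it is undecidable whether there is an augmentation such that, for all $n\ge1$, in every fair run $A$ makes infinitely many visible moves and errors occur only finitely often.*

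*Proof.* Fix a machine $M$. Template $B$ has the states $\mathit{pool}$ (initial), $c_1,c_2,c_3$, and a transit state $\mathit{tr}_{uw}$ for any two of these four states.

Process $A$ *transfers from $u$ to $w$* as follows. In a first state, it enables $u\to \mathit{tr}_{uw}$. On seeing $\mathit{tr}_{uw}$ it enters a second state, which enables $\mathit{tr}_{uw}\to w$. It then moves to a state outside all transfers. It *tests $u$* by passing through a state marked as a test of $u$.

In a *round*, $A$ first tests $c_1,c_2,c_3$ and then simulates $M$. Each instruction is preceded by a transfer from $\mathit{pool}$ to $c_3$. Increments and decrements are transfers from and to $\mathit{pool}$, and zero branches are tests. The simulation ends when $M$ accepts, or when $A$ tests $\mathit{pool}$ in place of a transfer from $\mathit{pool}$. Then $A$ makes any number of transfers back to $\mathit{pool}$ and begins the next round.

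In addition, $A$ can always enter a state $\mathit{panic}$, and from there begin a new round. A $B$-process that sees $\mathit{panic}$ can return to $\mathit{pool}$. The errors are:

- $A$ is in $\mathit{panic}$ or has reached reject;
- $A$ tests $u$ while some process is in $u$;
- two processes are in the same transit state;
- a process is in $\mathit{tr}_{uw}$ while $A$ is not transferring from $u$ to $w$.

Suppose $M$ rejects, and consider an error-free suffix in which $A$ keeps moving. Every transfer that begins in it moves exactly one process, and only empty states are tested. Every round is finite, since there are only $n$ processes to move into $c_3$ or back to $\mathit{pool}$. So a new round begins, and its simulation starts with all processes in $\mathit{pool}$. For large $n$ it follows $M$ to reject, a contradiction.

Suppose $M$ accepts, and let $k$ processes suffice for a complete round. Let $X$ be the set of all positions. For $1\le m\le k+1$, take an error-free round with $m$ processes that begins and ends with all of them in $\mathit{pool}$. For $m=k+1$, let one process stay in $\mathit{pool}$ throughout, and designate it. For $m\le k$, designate none. Each of these rounds gives a goal for every $V$ that contains the states it visits.

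Every position can reach a matching one, by passing through $\mathit{panic}$ and running the appropriate round once. The round with $k+1$ processes never tests $\mathit{pool}$, so further processes in $\mathit{pool}$ cause no error. Lemma 3(c) gives the required augmentation. ∎

### C. Beyond Disjunctive Systems

In a pairwise rendezvous system [21], a sender synchronizes with exactly one receiver. In a broadcast protocol [22], it synchronizes with all other processes. Augmentations are defined as before: visible transitions carry the action of their label, and silent transitions are internal or synchronize on new actions.

**Theorem 9.** *For systems $A\|B^n$ with pairwise rendezvous, and for such systems with broadcast, the repair problem is undecidable. This holds for $n_0=1$, upward-closed errors, and the specification that every $B$-process eventually leaves its initial state.*

*Proof.* Process $A$ holds the location of a machine $M$. For every branch of an instruction there is an action on which $A$ follows that branch and one $B$-process leaves $\mathit{init}_B$. This process enters $c_i$ if the branch increments counter $i$, and $\mathit{out}$ otherwise.

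After a decrement branch, $A$ requires a second action, on which one process moves from $c_i$ to $\mathit{out}$. After a zero branch for counter $i$, $A$ is in a state that forms an error together with a process in $c_i$. After acceptance, $A$ offers forever an action that takes a process from $\mathit{init}_B$ to $\mathit{out}$.

With rendezvous, $A$ sends these actions. With broadcast, the $B$-process sends them, the other $B$-processes ignore them, and $A$ enters an error state on an action that does not fit.

An error-free execution follows $M$, unless it gets stuck on an impossible decrement. If $M$ rejects, only boundedly many processes can therefore leave $\mathit{init}_B$, and there is no repair.

If $M$ accepts, its computation is a fixed finite sequence of actions. With rendezvous, let $A'$ count these actions and permit only the next one. With broadcast, every process hears all actions and can do the same. After acceptance, only the final action is permitted. In both cases no error is reachable, and every run empties $\mathit{init}_B$. ∎

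## VI. Related Work

Program repair [19] and synchronization synthesis [20] have mostly been studied for a fixed number of processes. The closest work is [1], with its journal version [2], from which we take the system model and the question. Those algorithms search a finite space of restrictions. They also support safety properties of the joint history of several processes, which we do not treat.

Cutoffs for disjunctive systems [3], [4] reduce parameterized synthesis to a sequence of bounded problems, following [5]. The method of [4] allows richer specifications and weaker fairness assumptions than ours, but it is a semi-decision procedure. To our knowledge, Algorithm 1 is the first decision procedure for liveness repair of disjunctive systems that places no bound on the added states and communication.

Decidability is known for local strategies in reconfigurable broadcast networks [16], [17], and for the uniform control of a population [18]. In those settings the available communication is fixed, whereas our repairs design their own.

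Several of our tools have earlier sources:

- Lemmas 1 and 2 use the familiar copycat argument [3], [6], [7].
- Global fairness, and breaking symmetry by observing a process in the same state, come from population protocols [6]. Leader-based simulation in weak interaction models is studied in [15].
- Most permissive supervisors go back to [14]. Upward-closed sets of markings underlie centralized supervisors that enforce liveness in Petri nets [13].
- Cutting a branch when it covers an ancestor is standard for games on counters [12].
- Our complexity bounds and Theorem 6 rest on [9], [10] and [11].

What is new is the exact characterization of distributed repairs by certificates, and the encoding of reset machines by processes that are noticed late.

## VII. Conclusion and Future Work

For disjunctive systems under global fairness, one can decide whether any finite amount of added behavior achieves safety and a local liveness specification for all $n\ge n_0$. The problem is ACKERMANN-complete. It is undecidable when $n_0$ is left open, when errors need only be avoided eventually, and for rendezvous or broadcast communication.

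Three cases remain open: fairness that only constrains which process moves, adversarial inputs with arbitrary LTL specifications, and safety properties of joint histories. We have not implemented the algorithm. The lower bound uses processes that never return to their initial state, so cyclic protocols are a natural place to look for better complexity.

## Appendix: Full Proof of Lemma 3

Fix $n\ge n_0$.

**Step 1: Invariants.** Every reachable state satisfies the following.

- **I1** If $T(i)\ne\bot$, then some process is in an expected state with tag $i$.
- **I2** All $B'$-processes are over $V$. The set $V$ also contains the target of every transition for which a process is armed, and all states visited by a follower program that a process is running.
- **I3** Outside start mode, the table position is in $X$. If $A'$ is busy, this holds for the table positions before and after the pending move.

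For I1, consider a process that leaves an expected state with tag $i$. If it resigns, it has seen another process in the same state, which remains there. If it moves by B3, the table of expected states shows that its new state is expected too. When $A'$ changes an entry from $p$ to $\mathit{go}(t)$, the state $\mathit{idle}(i,p)$ remains expected. Every other change to an entry different from $\bot$ requires seeing a state that is expected afterwards.

For I2, note that $V$ only grows, and that the target of $t$ is added when $\mathit{go}(t)$ is set. A process enters a follower program only while $V$ is the visited set of that goal. This set contains all states of the goal's cycle.

Invariant I3 holds when start mode ends, because the table position is then $x_0$. Rule A1 preserves it because $X$ is upward-closed, and A2 and A3 preserve it by definition.

No visible move occurs in start mode. Together with I2 and I3, this proves (a).

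**Step 2: Recovery.** Call a global state *normal* if $A'$ is in search mode and not busy, exactly one process is in the expected state of each filled entry, and all other $B'$-processes are free.

Call it *settled* if the mode is a goal, exactly one process is in an expected state for each filled entry, and all other $B'$-processes run follower programs of that goal.

We show that from every reachable state, a normal or settled state is reachable. If $A'$ is busy with entry $i$, then by I1 some process is in an expected state with tag $i$. This process and $A'$ can complete the handshake of B3 and A3. The visible transition is enabled if it is still needed. Indeed, the pending move is a move of the table position, so its witness is $A$ or another entry, and by I1 that entry is backed by a process.

Now let all non-free processes in unexpected states resign, as well as all but one of the processes in each expected idle state. There are four cases.

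- In search mode, the state is normal.
- In start mode, B1 and A1 fill the table to $n_0$ entries, which gives a normal state.
- In a goal mode without a free process, the state is settled.
- In a goal mode with a free process, apply A5 and let all followers resign. The state is then normal.

**Step 3: Simulation.** In a normal state, $a$, $V$ and all $n$ processes determine the *actual position*. It is above the table position, and hence in $X$.

Let $P$ be any set of at most $k$ $B'$-processes that, together with $a$ and $V$, form a position in $X$. By silent moves we can reach a normal state whose tagged processes are exactly $P$. First use A2 and B2 to shrink the table to a minimal element of $X$. Next, tag and register the missing members of $P$ by B1 and A1. This needs at most $\beta+k\le2k$ tags. Finally, release the processes outside $P$. All intermediate table positions are in $X$ by upward closure.

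Consider a move from the actual position $x$ to some $x'\in X$. Let $P$ consist of processes that form a minimal element of $X$ below $x$, processes that form one below $x'$ after the move, and the mover and its witness where these are $B$-processes. Then $|P|\le2\beta+2\le k$.

Make $P$ the set of tagged processes. The move is now a move of the table position that leads into $X$. Rules A3 and B3 execute it and end in a normal state with actual position $x'$. Since a normal state is reachable from the initial state by silent moves, induction proves (b).

**Step 4: Settling.** From a normal state, use Step 3 to reach an actual position that matches a goal. Tag exactly a set of processes that forms the goal's position, and apply A4. All other processes are over the starting states of designated processes, so they can enter follower programs by B4. Together with Step 2, this shows that a settled state is reachable from every reachable state.

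Every fair run therefore reaches a settled state. If the run is finite, its last state must be settled. If it is infinite, some state occurs infinitely often, and by fairness so does every state reachable from it.

In a settled state no process is free, no process is in an unexpected state, and no two processes share a tag. Hence only A3, B3 and the follower programs can be enabled, and they lead to settled states. From then on, $A'$ and the tagged processes execute the moves of the cycle in order. If the cycle is nonempty, one of them can always move, so by fairness they repeat it forever.

Finally, consider a follower with a nonempty program. Its next transition is one that a designated process takes in the cycle. The witness of that move is $A'$ or a tagged process, so it is also a witness for the follower. If the follower stopped moving, its transition would be enabled in every repetition of the cycle, and thus in some global state that occurs infinitely often. This contradicts fairness, and (c) follows. ∎
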